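\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qry}{\mathrm{query}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable Emergence of In-Context Retrieval\\ at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer can fit regression prompts in two ways. It can retrieve the label of the tokens that match the query, which works for every function. It can also average the labels of other tokens, which works only for functions that obey a linear relation present in the training family. We determine which rule gradient descent learns, for one attention layer with $K$ orthonormal features and a general distribution of $L$-Lipschitz tasks. We first prove that the loss converges to zero for \emph{every} step size $\eta$ and \emph{every} initialization, apart from one non-generic case in the long-prompt limit. We then show that, when averaging is available, the learned rule undergoes a phase transition in $\eta L^2$. In the flat regime, long-prompt training reaches zero loss while the attention on the correct feature ends near its initial value $1/K$, and the model fails on unseen functions. In the sharp regime the diffuse solutions are unstable, and from almost every initialization this attention converges to at least $1-L_s/L$, with an explicit threshold $L_s$. For isotropic task families with many features the threshold is exact, and in rank one the attention jumps from $0$ to $1$ across it. With prompts of finite length $N$, retrieval takes $\Theta(N)$ steps in the flat regime and $\cO(1)$ steps in the sharp regime.
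\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} can solve a new task from a few examples placed in their input, an ability called \emph{in-context learning} (ICL) \cite{brown}. A standard way to study it is to train on prompts of pairs $(x_i,f(x_i))$ and to test on new functions $f$ \cite{garg}. When the inputs come from a finite set of features, one attention layer has a universal solution: attend to the tokens equal to the query and copy their label. We call this \emph{retrieval}. Huang, Cheng and Liang \cite{huang} proved that gradient descent (GD) learns retrieval from isotropic linear tasks.

Li, Duan and Liang \cite{li} asked what happens for general Lipschitz tasks. They proposed that training has a flat and a sharp regime, separated by a threshold on the Lipschitz constant $L$, and that attention to irrelevant features oscillates. In their account, both regimes end in retrieval because small loss forces concentrated attention. That step treats the prediction error as comparable to the attention placed on wrong features. For general tasks, however, errors of opposite signs cancel. If every training task satisfies $f(v_k)=\sum_{j\ne k}b_jf(v_j)$ for one probability vector $b$, then a layer can predict $f(v_k)$ perfectly without attending to $v_k$. Such \emph{shortcuts} are common when the task family has low dimension.

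This leaves two questions. (1) When retrieval and a shortcut both fit the training tasks, which does GD learn? (2) Does a sharp regime, where the step is too large for the descent lemma, converge at all, and does it learn something different? Our contributions are as follows.

\begin{itemize}
\item \emph{Convergence at Every Step Size:} The loss is a nonconvex least-squares objective, yet GD drives it to zero for every step size, every $L$ and every initialization (Theorem~\ref{thm:all}). For finite prompts we need only that the tasks distinguish the features. In the long-prompt limit we exclude one non-generic case.

\item \emph{Phase Transition between Averaging and Retrieval:} The relevant property of the tasks is whether the query's label lies inside the convex hull of the other labels. If it does, long-prompt training in the flat regime ends with attention about $1/K$ on the correct feature (Theorem~\ref{thm:flat}). In the sharp regime it ends with attention at least $1-L_s/L$ (Theorem~\ref{thm:sharp}). Generalization to unseen functions is thus produced by the instability of GD.

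\item \emph{Exact Threshold and Separation in Training Time:} For isotropic families the transition occurs exactly at $L_s$ as $K\to\infty$, and in rank one it is discontinuous (Theorem~\ref{thm:exact}). For prompts of length $N$, the two regimes need $\Theta(N)$ and $\cO(1)$ steps to learn retrieval (Theorem~\ref{thm:time}).

\item \emph{Analysis Technique:} We construct a potential that is linear in the reciprocals of the unnormalized attention scores. It never increases, however large the step is and however the loss oscillates.
\end{itemize}

\section{Related Works}

\textbf{Training dynamics of ICL.}
Convergence has been proved for linear attention \cite{zhang}, for softmax attention with orthonormal features \cite{huang}, and for preconditioned training of softmax self-attention \cite{goel}. Collins et al.\ \cite{collins} relate the best attention window to the Lipschitz constant, and Deng et al.\ \cite{deng} study feature shifts with balanced prompts. Balasubramanian \cite{bala} analyzes large steps in reduced attention models. Lavie et al.\ \cite{lavie} find a first-order transition to copying as the sample size grows, in a Bayesian theory.

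The closest work is \cite{li}. We take from it the problem and the idea of two regimes in $L$. We also use the observation, made in \cite{huang,li}, that the weight on the target feature never decreases. We do not use the convergence results of \cite{li}, and our conclusions differ from them. Theorems~\ref{thm:flat} and~\ref{thm:time} show that small loss does not imply concentrated attention, contrary to \cite[Proposition~1]{li}. Our thresholds also depend on the step size, which is necessary because the trajectory depends on $(\eta,L)$ only through $\eta L^2$.

\textbf{Large step sizes.}
GD often trains at the edge of stability \cite{cohen}, where oscillations reduce the curvature \cite{damian}. It is well known that GD generically cannot converge to a linearly unstable point \cite{lee,wumae,ahnsra}, and we use this principle. It gives no information unless the iterates converge. Convergence for all step sizes is known for separable logistic regression \cite{wubl} and for softmax bandits \cite{mei}; see also \cite{musat}. In the first case the objective is convex, and in the second it is linear in the softmax output. The rates of \cite{macdonald} for least squares, and of \cite{tarmoun} for exponential-tail losses, hold near a reference manifold or subspace and for a restricted range of steps. Ahn et al.\ \cite{ahn} prove a sharp step-size threshold for learning a useful bias in a simplified ReLU model, which is the closest precedent for our transition. To our knowledge, neither convergence at every step size nor a step-size threshold for retrieval was known for in-context regression with softmax attention.

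\textbf{Implicit bias of softmax.}
Varre, Rofin and Flammarion \cite{varre} show that joint gradient flow on values and scores polarizes attention, and that slower convergence gives more polarization. They use the coordinates $e^{-z_j}$ in an order-preservation argument. The same coordinates underlie the link between exponential parameterizations and log-barrier mirror flow \cite{amid}. Conservation of the sum of logits is used in \cite{agarwal}. We use these ingredients in discrete time, where the discretization error decides which solution is learned.

\textbf{Notations.}
We write $[K]=\{1,\dots,K\}$. A superscript $(t)$ denotes the $t$-th iterate, $(\infty)$ its limit, and $+$ the next iterate. The letters $c,C$ denote positive constants that may change between lines. Asymptotic notation refers to the variable being sent to infinity ($t$, $N$ or $K$), and its constants may depend on the quantities held fixed.

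\section{System Model}

\subsection{In-Context Learning Problem Setup}

\textbf{Features and prompts.}
Let $v_1,\dots,v_K\in\R^d$ be orthonormal, with $K\ge2$. A prompt consists of pairs $(x_i,f(x_i))$, $i\in[N]$, and an independent query $x_\qry$ that is uniform on the features. For $K<N<\infty$, the $x_i$ are independent uniform features, conditioned on every feature appearing. Let $n_j$ be the number of copies of $v_j$, and put $\nu_j=Kn_j/N$. We write $N=\infty$ for the long-prompt limit $\nu_j\equiv1$. This is the same as training on exactly balanced prompts of any length.

\textbf{Tasks.}
Fix any distribution on $1$-Lipschitz functions $g$. The task is $f=Lg$, drawn independently of the inputs. The queries decouple during training (Lemma~\ref{lem:grad}), so we fix a query feature $v_k$ throughout. Its \emph{label gaps} are the random variables
\[
u_j=f(v_j)-f(v_k),\qquad j\in[K],\qquad u_k=0 .
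\]
We give their span the inner product $\ip{u}{u'}=\E_f[uu']$ and identify it with $\R^m$. We call $m$ the rank of the task family. Our only standing assumption on the tasks is that $u_j\ne0$ for $j\ne k$. Without it, no training label would distinguish $v_j$ from $v_k$. Define $\Delta\le\sqrt2$ by $\max_{i,j}\|u_i-u_j\|=L\Delta$.

\textbf{Shortcuts.}
The set of shortcuts for $v_k$ is
\[
\cB=\Big\{(b_j)_{j\ne k}:\ b_j\ge0,\ \sum_{j\neq k} b_j=1,\ \sum_{j\neq k} b_ju_j=0\Big\}.
\]
We call $v_k$ \emph{extreme} if $\cB$ is empty, and \emph{interior} if some $b\in\cB$ has all entries positive. Equivalently, $0$ lies outside the convex hull of $\{u_j\}_{j\ne k}$, or in its relative interior. For example, if $m=1$ and the features have distinct labels, then all but two features are interior.

We call the gaps \emph{generic} if any $m$ of the vectors $u_j$, $j\ne k$, are linearly independent. This always holds for $m=1$. For generic gaps, the vectors in the support of a shortcut are dependent, so there are more than $m$ of them and they span $\R^m$. The shortcut can then be perturbed to have full support. Hence a feature with generic gaps is either extreme or interior.

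\subsection{One-Layer Transformer}

We use the parameterization of \cite{huang,li}. One matrix $Q\in\R^{d\times d}$ is trained, and the prediction is
\[
\hat y_\qry=\frac{\sum_{i}\exp(x_i^\top Qx_\qry)\,f(x_i)}{\sum_{i}\exp(x_i^\top Qx_\qry)} .
\]
Training is GD on the population loss, with a constant step size $\eta>0$:
\[
\mathcal L(Q)=\tfrac12\E\big[(\hat y_\qry-f(x_\qry))^2\big],\qquad Q^{(t+1)}=Q^{(t)}-\eta\nabla\mathcal L(Q^{(t)}).
\]
For the query $v_k$, define the attention weights and scores
\[
z_j=v_j^\top Qv_k,\qquad Z=\sum_je^{z_j},\qquad a_j=\frac{e^{z_j}}{Z},\qquad A_j=\frac{\nu_ja_j}{\sum_i\nu_ia_i}.
\]
Here $A_j$ is the total attention on feature $v_j$ in a given prompt, and $a_j$ is its value on a balanced prompt. We write $\Attn_k=a_k$ for the attention on the correct feature. Let $\ell=\ell_k$ be the loss conditioned on $x_\qry=v_k$, so that $\mathcal L=\frac1K\sum_k\ell_k$.

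\section{Main Results of ICL Convergence}

We begin by separating the training loss from the error on unseen functions.

\begin{lemma}\label{lem:loss}
We have $\ell=\frac12\E_\nu\|R\|^2$, where $R=\sum_jA_ju_j$. For $N=\infty$ this is $\ell=\frac12\|r\|^2$, where $r=\sum_ja_ju_j$. On a balanced prompt with query $v_k$, the largest value of $|\hat y_\qry-f(v_k)|$ over all $1$-Lipschitz $f$ is $\sqrt2\,(1-\Attn_k)$.
\end{lemma}

See Appendix~\ref{app:lemmas} for the proof. Thus $\Attn_k$ measures exactly how well the layer handles arbitrary unseen tasks, while the training loss sees only the residual $r$. Our first theorem shows that training succeeds without any restriction on the step.

\begin{theorem}[Convergence at every step size]\label{thm:all}
For all $\eta>0$, $L>0$ and $Q^{(0)}$, we have $\inf_t\ell^{(t)}=0$. Moreover:
\begin{enumerate}
\item[(a)] If $N<\infty$, or if $v_k$ is extreme, then $\ell^{(t)}=\Theta(1/t)$ and $1-\Attn_k^{(t)}=\Theta(1/\sqrt t)$.
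\item[(b)] If $N=\infty$ and $v_k$ is interior, then $\sum_t\ell^{(t)}<\infty$, and $z^{(t)}$ converges to a finite point with zero loss.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:all} contains the proof. Extreme features are retrieved for every $L$, so they have no transition. For an interior feature and $N=\infty$, every value of $\Attn_k$ in $(0,1)$ is compatible with zero loss, and the dynamics must select one. Two numbers, both independent of $L$, control the selection:
\begin{align*}
\rho&=\max\Big\{K\Big(\prod_{j\in[K]}\pi_j\Big)^{1/K}:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_ju_j=0\Big\},\\
\sigma^2&=\frac1{L^2}\min_{b\in\cB}\lambda_{\max}(H(b)),\qquad\text{where } H(b)=\sum_{j\ne k}b_j^2\,u_ju_j^\top .
\end{align*}
The number $\rho\in(0,1]$ measures how central the query's label is; $\rho^K$ is an empirical likelihood ratio \cite{owen}. The number $\sigma^2>0$ is the normalized curvature of the flattest shortcut. Define the thresholds
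\[
L_f=\frac1\Delta\sqrt{\frac{K\rho}{4\eta}},\qquad L_s=\frac1\sigma\sqrt{\frac{2K}{\eta}} .
\]

\begin{theorem}[Flat $L$-regime]\label{thm:flat}
Let $N=\infty$ and let $v_k$ be interior. Suppose $L\le L_f$ and $\|z^{(0)}\|_\infty\le\rho/20$. Then $\Attn_k^{(t)}\le 2/(K\rho)$ for all $t$, and
\[
\big|K\cdot\Attn_k^{(\infty)}-1\big|\le\Big(\frac{L}{L_f}\Big)^2+\frac{4\|z^{(0)}\|_\infty}{\rho}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:flat}. From zero initialization, the final attention on the correct feature tends to exactly $1/K$ as $\eta L^2\to0$. By Lemma~\ref{lem:loss}, the trained layer then has the same worst-case error as the untrained one, although its training loss is zero. Large $L$ reverses this conclusion.

\begin{theorem}[Sharp $L$-regime]\label{thm:sharp}
Let $N=\infty$ and let $v_k$ be interior.
\begin{enumerate}
\item[(a)] For every $\eta$, every $L$ and Lebesgue-almost every $Q^{(0)}$,
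\[
\Attn_k^{(\infty)}\ \ge\ 1-\frac{L_s}{L}.
\]
\item[(b)] Let $Q^{(0)}=0$, and suppose that the gaps are generic and $\sum_ju_j\ne0$. Define $L_s'$ like $L_s$, with $\lambda_{\min}$ in place of $\lambda_{\max}$. Then $L_s'<\infty$, and for every $\eta$ we have $\Attn_k^{(\infty)}\ge1-L_s'/L$ for all but countably many $L$. If $m=1$, then $L_s'=L_s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Part (a) covers random initialization of arbitrarily small scale. The resulting error is at most $\sqrt2L_s/L$ on every $1$-Lipschitz function, even if training used a single task. The next theorem shows that the constant in $L_s$ cannot be improved.

\begin{theorem}[Exact threshold]\label{thm:exact}
Consider a sequence of instances with $N=\infty$, fixed $m$ and $K\to\infty$. Suppose that in each instance the gaps $u_j$, $j\ne k$, have a common norm, and that their directions $\hat u_j$ satisfy
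\[
\frac1K\sum_{j\ne k}\hat u_j\to0,\qquad \frac1K\sum_{j\ne k}\hat u_j\hat u_j^\top\to\frac1mI .
\]
Then $v_k$ is interior for large $K$. Let $L=\theta L_s$ with $\theta>0$ fixed.
\begin{enumerate}
\item[(a)] If $\theta<1$ and $\|z^{(0)}\|_\infty\to0$, then $K\cdot\Attn_k^{(\infty)}\to1$.
\item[(b)] If $\theta>1$, then $\Attn_k^{(\infty)}\ge1-1/\theta$ for almost every initialization.
\item[(c)] If $m=1$, $\sum_ju_j\ne0$, $Q^{(0)}=0$ and $1<\theta\le6/5$, then $\Attn_k^{(t)}\ge1-CK^{-1/8}$ for all large $K$ and all $t\ge C\log K$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:exact} for the proof. The two limits hold, for instance, almost surely for independent uniform directions. By (a) and (c), in rank one the limiting attention jumps from $0$ to $1$ at $L=L_s$.

For finite prompts, Theorem~\ref{thm:all}(a) says that retrieval is always learned eventually, because fluctuating counts spoil every shortcut. The transition then appears in the training time. For $\alpha\in(0,1)$, let $T_N(\alpha)$ be the first $t$ with $\Attn_k^{(t)}\ge\alpha$ when training on prompts of length $N$.

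\begin{theorem}[Time to retrieval]\label{thm:time}
Let $v_k$ be interior. Fix the tasks, $\eta$, $L$, $Q^{(0)}$ and $\alpha$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For each $\epsilon>0$, the loss $\ell$ falls below $\epsilon$ within $\cO(1)$ steps. Also $T_N(\alpha)=\cO(N)$.
\item[(b)] If $L\le L_f$, $\|z^{(0)}\|_\infty\le\rho/40$ and $\alpha>2/(K\rho)$, then $T_N(\alpha)=\Theta(N)$.
\item[(c)] If $L>L_s/(1-\alpha)$, then $T_N(\alpha)=\cO(1)$ for almost every $Q^{(0)}$. The same holds from $Q^{(0)}=0$ in the setting of Theorem~\ref{thm:sharp}(b), with $L_s'$ in place of $L_s$.
\end{enumerate}
Suppose instead that the Gram matrix of the features is within $\mu$ of the identity in operator norm, with the same gaps and initial weights $z^{(0)}$. Then the lower bound in (b) becomes $\Omega(\min\{N,1/\mu\})$, and (c) holds for all sufficiently small $\mu$.
\end{theorem}

Appendix~\ref{app:time} gives the proof. In the flat regime the layer fits the training tasks long before it generalizes, as in grokking \cite{power}. The delay grows linearly with the prompt length. In the sharp regime this dependence disappears.

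\section{Analysis of Convergence Dynamics}

Throughout, $h=\eta/K$ is the step size seen by one query, $D=L\Delta$, and $\gamma=hD^2$.

\subsection{Gradients of Attention Weights}

\begin{lemma}\label{lem:grad}
The weights of query $v_k$ evolve by $z^+=z-h\nabla\ell(z)$, where
\[
\partial_j\ell=a_jG_j,\qquad G_j=\E_\nu\Big[\frac{A_j}{a_j}\ip{u_j-R}{R}\Big].
\]
We have $G_k\le0$ and $|h\,\partial_j\ell|\le\gamma\,\E A_j\le\gamma$, and $\sum_jz_j$ is conserved. For $N=\infty$, $G_j=\ip{u_j}{r}-\|r\|^2$.
\end{lemma}

For $N=\infty$, the lemma gives
\begin{equation}\label{eq:area}
z_k^{(t)}=z_k^{(0)}+2h\sum_{\tau<t}\Attn_k^{(\tau)}\,\ell^{(\tau)} .
\end{equation}
The target weight is therefore a weighted area under the loss curve. Fast convergence to a shortcut keeps this area small, whereas persistent oscillation makes it grow. To control the other weights, we pass to the reciprocal coordinates $w_j=e^{-z_j}$.

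\begin{lemma}\label{lem:recip}
For every step size,
\[
w_j^+-w_j=\frac hZ\,(G_j+\varepsilon_j)\quad\text{with}\quad 0\le\varepsilon_j\le\tfrac12e^\gamma hG_j^2,
\qquad\text{and}\qquad
w_k-w_k^+\ge e^{-\gamma}\frac hZ\,|G_k| .
\]
\end{lemma}

All coordinates now move with the same factor $h/Z$, however small their attention is. This allows us to charge the motion of all the weights to the decrease of $w_k$.

\begin{proposition}[Confinement]\label{prop:conf}
Let $\pi$ be a probability vector with positive entries, let $C_0\ge0$, and let $T\le\infty$. Suppose that at every time $t<T$,
\begin{equation}\label{eq:charge}
\sum_j\pi_j(G_j+\varepsilon_j)\le C_0|G_k| .
\end{equation}
Then $\Phi=\sum_j\pi_jw_j+C_0e^\gamma w_k$ does not increase in these steps. Furthermore, $\sup_{t<T}\|z^{(t)}\|$ and $\sum_{t<T}|G_k^{(t)}|$ are bounded in terms of $\pi$, $C_0$, $h$, $\gamma$ and $z^{(0)}$ alone.
\end{proposition}

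These three statements are proved in Appendix~\ref{app:lemmas}. For an interior feature we choose $\pi$ with $\sum_j\pi_ju_j=0$. The terms of \eqref{eq:charge} that are linear in $r$ then cancel, and the remaining terms are of order $\|r\|^2=|G_k|$. So the shortcut itself supplies the potential that keeps large steps from diverging.

\subsection{Convergence Dynamics under Flat $L$-Regime}

Let $\cT(z)=z-h\nabla\ell(z)$ denote the update for $N=\infty$. If the errors $\varepsilon_j$ were zero, then $\sum_j\pi_jw_j-w_k$ would be conserved. The AM--GM inequality bounds the first term from below, so $w_k$ could not approach $0$. This obstruction survives small steps and small perturbations.

\begin{proposition}[No retrieval with small steps]\label{prop:flat}
Let $v_k$ be interior and $L\le L_f$. Suppose $z^{(\tau+1)}=\cT(z^{(\tau)})+\zeta^{(\tau)}$ for $\tau<t$, with $\|z^{(0)}\|_\infty+\sum_{\tau<t}\|\zeta^{(\tau)}\|_\infty\le\rho/20$. Then $w_k^{(t)}\ge0.55\rho$ and $\Attn_k^{(t)}\le2/(K\rho)$.
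\end{proposition}

The proof is in Appendix~\ref{app:flat}. Finite prompts perturb each step by $\cO(1/N)$, which gives the lower bound in Theorem~\ref{thm:time}.

\subsection{Phase Transition under Sharp $L$-Regime}

At a zero-loss point, the attention on the wrong features equals $(1-\Attn_k)\,b$ for some shortcut $b$. The largest Hessian eigenvalue there is $(1-\Attn_k)^2\lambda_{\max}(H(b))$. A minimizer can thus be very flat only if it nearly retrieves. Theorem~\ref{thm:all} shows that GD converges to some minimizer, and the following standard fact (cf.\ \cite{lee,ahnsra}) rules out the sharp ones.

\begin{proposition}[Unstable minimizers are avoided]\label{prop:null}
Let $N=\infty$. The set of $z^{(0)}$ from which GD converges to a zero-loss point $z^*$ with $h\lambda_{\max}(\nabla^2\ell(z^*))>2$ has measure zero.
\end{proposition}

Since $\cT$ need not be invertible, we include a proof in Appendix~\ref{app:sharp}. In rank one we can follow the entire trajectory. Let $S_+$ and $S_-$ be the total attention on the features with positive and negative gap, and let $\xi=\frac12\log(S_+/S_-)$ be their imbalance.

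\begin{proposition}[Three phases]\label{prop:phases}
In the setting of Theorem~\ref{thm:exact}(c), for large $K$ there are times $t_1\le t_2=\cO(\log K)$ with the following properties.
\begin{itemize}
\item Phase I ($t<t_1$): $\xi$ alternates in sign and grows geometrically, while $\Attn_k\le2/K$.
\item Phase II ($t_1\le t<t_2$): $\xi$ alternates in sign with $|\xi|=\Theta(1)$, and $z_k$ gains $\Omega(1)$ per step.
\item Phase III ($t>t_2$): $\xi$ keeps its sign and shrinks, and $1-\Attn_k=\cO(K^{-1/8})$.
\end{itemize}
\end{proposition}

We prove this in Appendix~\ref{app:exact}. Here the oscillation of attention among irrelevant features is what drives the target weight up, through \eqref{eq:area}. Going far beyond the threshold has a cost, however.

\begin{proposition}[Plateau for very large $L$]\label{prop:plateau}
Let $N=\infty$ and $Q^{(0)}=0$, and let $v_k$ be interior. Suppose that $j\mapsto\ip{u_j}{r^{(0)}}$ has a unique minimizer $i$. Then $i\ne k$, and there is $c>0$, independent of $\eta$ and $L$, such that $a_i^{(t)}\ge1-Ke^{-c\gamma}$ for $1\le t\le ce^{c\gamma}/(2K)$.
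\end{proposition}

See Appendix~\ref{app:plateau}. The constants in Theorems~\ref{thm:all} and~\ref{thm:time}(c) must therefore, in general, grow exponentially with $\eta L^2$.

\section{Verification on an Example}

Take $K=4$, the query $v_4$, $Q^{(0)}=0$, and a vector $\omega$ with $(\omega^\top v_j)_{j\le4}=(0,0,\pi,\pi/2)$. We compare two cosine families with the same Lipschitz constant $L=B\|\omega\|$.

For $f(x)=B\cos(\omega^\top x+\varphi)$ with a uniform phase $\varphi$, the labels lie on a circle. Hence $v_4$ is extreme, and $\Attn_4\to1$ for every $B$ and $\eta$.

For $f(x)=\pm B\cos(\omega^\top x)$ with a random sign, we have $m=1$ and the gaps are $(B,B,-B,0)$. The optimal vectors in the definitions of $\rho$ and $\sigma$ are $(\frac3{16},\frac3{16},\frac38,\frac14)$ and $(\frac14,\frac14,\frac12)$. They give $\rho=(27/32)^{1/4}$ and $L^2\sigma^2=3B^2/8$, and we have $L\Delta=2B$. For $N=\infty$, Theorems~\ref{thm:flat} and~\ref{thm:sharp}(b) yield
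\begin{align*}
\big|\Attn_4^{(\infty)}-\tfrac14\big|&\le1.05\,\eta B^2&&\text{if }B\sqrt\eta\le0.48,\\
\Attn_4^{(\infty)}&\ge1-\frac{4.62}{B\sqrt\eta}&&\text{for all but countably many }B .
\end{align*}
With prompts of length $N$, reaching attention $0.9$ takes $\Theta(N)$ steps if $B\sqrt\eta\le0.48$. It takes $\cO(1)$ steps for all but countably many $B$ with $B\sqrt\eta>47$.

\section{Conclusions and Limitations}

The convex geometry of the task labels decides whether attention has an alternative to retrieval. When it does, the product $\eta L^2$ decides which solution is learned. Small steps find a shortcut, while large steps destabilize the shortcuts, still converge, and produce a layer that generalizes to all Lipschitz functions on the features.

Our results concern population GD for one head with fixed values, noiseless labels and uniform feature frequencies. The infinite-time statements need orthonormal features, so they do not cover the general separated features considered in \cite{li}. For general instances we do not determine the selected attention between $L_f$ and $L_s$. The jump to attention $1$ is proved only in rank one and for $\theta\le6/5$. Finally, if $N=\infty$ and $v_k$ is neither extreme nor interior, we prove only that the loss becomes arbitrarily small at some times. Whether it can spike infinitely often in that case remains open.

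\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{ahn} K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. \emph{NeurIPS}, 2023.
\bibitem{ahnsra} K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. \emph{ICML}, 2022.
\bibitem{amid} E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{bala} K. Balasubramanian. Unbiased gradients, moving stability boundaries: Exact mini-batch geometry in linear self-attention. arXiv:2605.21292, 2026.
\bibitem{brown} T. Brown et al. Language models are few-shot learners. \emph{NeurIPS}, 2020.
\bibitem{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
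\bibitem{collins} L. Collins, A. Parulekar, A. Mokhtari, S. Sanghavi, S. Shakkottai. In-context learning with transformers: Softmax attention adapts to function Lipschitzness. \emph{NeurIPS}, 2024.
\bibitem{damian} A. Damian, E. Nichani, J. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem{deng} J. Deng, D. Sow, S. Lin, Y. Liang. Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448, 2026.
\bibitem{garg} S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. \emph{NeurIPS}, 2022.
\bibitem{goel} G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.
\bibitem{huang} Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. \emph{ICML}, 2024.
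\bibitem{lavie} I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel, M. Helias. Phase transitions in attention: A Bayesian theory of copy head emergence. arXiv:2606.12058, 2026.
\bibitem{lee} J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{li} H. Li, L. Duan, Y. Liang. Provable in-context learning of nonlinear regression with transformers. arXiv:2507.20443, 2025.
\bibitem{macdonald} L. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.
\bibitem{mei} J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. \emph{NeurIPS}, 2024.
\bibitem{musat} A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
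\bibitem{owen} A. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 1988.
\bibitem{power} A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
\bibitem{tarmoun} S. Tarmoun, L. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent: Unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.
\bibitem{varre} A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{wubl} J. Wu, V. Braverman, J. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem{wumae} L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. \emph{NeurIPS}, 2018.
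\bibitem{zhang} R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. \emph{JMLR}, 2024.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textsc{Appendix}}\end{center}

We first prove the lemmas and the convergence theorem. We then treat the flat regime, the sharp regime and finite prompts, in that order.

We write $s=1-a_k$. Set $\kappa=N$ if $N<\infty$ and $\kappa=1$ otherwise, so that $1/\kappa\le A_j/a_j\le\kappa$. Since $R$ lies in the convex hull of the $u_j$, and $u_k=0$, we have $\|R\|\le D$ and $\|u_j-R\|\le D$. When $v_k$ is interior, $\pi$ denotes a maximizer in the definition of $\rho$ unless stated otherwise. Its entries are positive, because mixing a shortcut of full support with the point mass at $k$ shows that $\rho>0$.

\section{Proofs of Lemmas~\ref{lem:loss}--\ref{lem:recip} and Proposition~\ref{prop:conf}}\label{app:lemmas}

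\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Since $\sum_jA_j=1$, we have $\hat y_\qry-f(v_k)=\sum_jA_j(f(v_j)-f(v_k))$. The task is independent of $\nu$, so averaging the square over $f$ gives $\|R\|^2$. For a $1$-Lipschitz $f$ and $j\ne k$, we have $|f(v_j)-f(v_k)|\le\sqrt2$. All these differences equal $\sqrt2$ for $f(x)=\|x-v_k\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The chain rule gives $\nabla\mathcal L=\frac1K\sum_{i,j}(\partial_j\ell_i)\,v_jv_i^\top$. By orthonormality, $v_j^\top(\nabla\mathcal L)v_k=\partial_j\ell_k/K$, which is the stated update. From $\partial_jA_i=A_i(\mathbf 1\{i=j\}-A_j)$ we get
\begin{equation}\label{eq:dR}
\partial_jR=A_j(u_j-R),\qquad \partial_i\partial_jR=(\mathbf 1\{i=j\}-A_i)\,\partial_jR-A_j\,\partial_iR .
\end{equation}
Hence $\partial_j\ell=\E[A_j\ip{u_j-R}{R}]$, which is at most $D^2\E A_j$ in absolute value. It is nonpositive for $j=k$ because $u_k=0$. The partial derivatives sum to zero because $\sum_jA_j(u_j-R)=0$.
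\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recip}]
Put $\chi_j=ha_jG_j$. Then $w_j^+=w_je^{\chi_j}$ and $|\chi_j|\le\gamma$. Since $w_ja_j=1/Z$, we have $w_j\chi_j=hG_j/Z$ and $w_j\chi_j^2\le h^2G_j^2/Z$. The first claim now follows from $0\le e^\chi-1-\chi\le\frac12e^\gamma\chi^2$ for $|\chi|\le\gamma$. The second follows from $1-e^{\chi}\ge e^{-\gamma}|\chi|$ for $-\gamma\le\chi\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
By Lemma~\ref{lem:recip} and \eqref{eq:charge},
\[
\Phi^+-\Phi\le\frac hZ\Big(\sum_j\pi_j(G_j+\varepsilon_j)-C_0|G_k|\Big)\le0 .
\]
So $w_j\le\Phi^{(0)}/\pi_j$, and every $z_j$ is bounded below. The sum of the $z_j$ is conserved, so every $z_j$ is also bounded above. In particular $Z\le\bar Z$ for a constant $\bar Z$. Summing the last inequality of Lemma~\ref{lem:recip} gives $\sum_{t<T}|G_k^{(t)}|\le e^\gamma\bar Zw_k^{(0)}/h$.
\end{proof}

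\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\textbf{The loss becomes arbitrarily small.}
Suppose that $\ell^{(t)}\ge\epsilon>0$ for all $t$. Then $|G_k|\ge2\ell/\kappa\ge2\epsilon/\kappa$ at all times. Since $|G_j|\le\kappa D^2$, the numbers $G_j+\varepsilon_j$ are uniformly bounded. Therefore \eqref{eq:charge} holds at all times with $\pi$ uniform and some $C_0$. Proposition~\ref{prop:conf} gives $\sum_t|G_k^{(t)}|<\infty$, a contradiction.

\textbf{Part (a).}
We first show that
\begin{equation}\label{eq:coercive}
\ell\ge cs^2\qquad\text{for all }z .
\end{equation}
If $N=\infty$ and $v_k$ is extreme, then $r/s$ lies in the convex hull of $\{u_j\}_{j\ne k}$. This compact set does not contain $0$, and \eqref{eq:coercive} follows.

If $N<\infty$, choose $j\ne k$ with $a_j\ge s/K$. Since $N>K$, there is an admissible count vector $n$ with $n_k\ge2$. Let $n'$ be obtained by changing one copy of $v_k$ into $v_j$. Then
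\[
\sum_in_i'a_iu_i-\sum_in_ia_iu_i=a_ju_j .
\]
The normalizers $\sum_in_ia_i$ and $\sum_in_i'a_i$ are at most $N$. So for one of the two count vectors, $\|R\|\ge a_j\|u_j\|/(2N)$. Each of the finitely many admissible count vectors has positive probability, which proves \eqref{eq:coercive}.

Next, $\|R\|\le D\sum_{j\ne k}A_j\le\kappa Ds$. By \eqref{eq:dR}, all first and second derivatives of $R$ are also at most $Cs$ in norm. Thus, without any assumption on $v_k$,
\begin{equation}\label{eq:hess}
\ell+\|\nabla\ell\|+\|\nabla^2\ell\|\le Cs^2 .
\end{equation}
On the segment from $z$ to $z^+$, each coordinate changes by at most $\gamma$, so $s$ grows by a factor of at most $e^{2\gamma}$. By \eqref{eq:coercive} and \eqref{eq:hess}, the Hessian on this segment has norm at most $C\ell(z)$. Taylor's theorem gives
\[
\big|\ell^+-\ell+h\|\nabla\ell\|^2\big|\le C\ell\,\|\nabla\ell\|^2 .
\]
If $\ell$ is small enough, then $a_k\ge1/2$ by \eqref{eq:coercive}, and so $\ell/\kappa\le|\partial_k\ell|\le\|\nabla\ell\|\le C\ell$. Hence there is $\epsilon_0>0$ such that $\ell\le\epsilon_0$ implies
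\[
c\ell^2\le\ell-\ell^+\le C\ell^2\le\ell/2 .
\]
The loss does fall below $\epsilon_0$, as shown above. From then on it decreases, and $c\le1/\ell^+-1/\ell\le2C$. Thus $\ell^{(t)}=\Theta(1/t)$. By \eqref{eq:coercive} and \eqref{eq:hess}, $s^{(t)}=\Theta(1/\sqrt t)$.

\textbf{Part (b).}
Here $G_j=\ip{u_j-r}{r}$. Since $\sum_j\pi_ju_j=0$ and $|G_j|\le D\|r\|$,
\begin{equation}\label{eq:cancel}
\sum_j\pi_jG_j=G_k=-\|r\|^2,\qquad 0\le\varepsilon_j\le\tfrac12\gamma e^\gamma\|r\|^2 .
\end{equation}
So \eqref{eq:charge} holds at all times with $C_0=\gamma e^\gamma$. By Proposition~\ref{prop:conf}, the iterates are bounded and $\sum_t\|r^{(t)}\|^2<\infty$.

It remains to show that the iterates converge. Lemma~\ref{lem:recip} gives $w_j^{(t)}=p_j^{(t)}+\ip{u_j}{\lambda^{(t)}}$, where
\begin{equation}\label{eq:p}
\lambda^{(t)}=\sum_{\tau<t}\frac{h\,r^{(\tau)}}{Z^{(\tau)}},\qquad
p_j^{(t)}=w_j^{(0)}+\sum_{\tau<t}\frac{h}{Z^{(\tau)}}\Big(\varepsilon_j^{(\tau)}-\|r^{(\tau)}\|^2\Big).
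\end{equation}
The second series converges absolutely by \eqref{eq:cancel}; call its limit $p_j$. The subspace $U=\{(\ip{u_j}{\lambda})_{j\in[K]}:\lambda\in\R^m\}$ is closed. Therefore every limit point $w$ of the sequence $w^{(t)}$ has positive entries and satisfies
\begin{equation}\label{eq:limit}
w\in p+U,\qquad \sum_j\frac{u_j}{w_j}=0 ,
\end{equation}
where the second condition expresses $r=0$. If $w$ and $w'$ are two limit points, then $w_j-w_j'=\ip{u_j}{\lambda}$ for some $\lambda$, and
\[
\sum_j\frac{(w_j-w_j')^2}{w_jw_j'}=\sum_j\ip{u_j}{\lambda}\Big(\frac1{w_j'}-\frac1{w_j}\Big)=0 .
\]
So the bounded sequence $z^{(t)}$ has exactly one limit point. \qed

\section{Proofs for Flat $L$-Regime}\label{app:flat}

The condition $L\le L_f$ means $\gamma\le\rho/4$, and $4\gamma/\rho=(L/L_f)^2$.

\subsection{Proof of Proposition~\ref{prop:flat}}

Regard the trajectory as starting at $0$, with $z^{(0)}$ as a first perturbation. Let $\iota\le\rho/20$ be the total size of the perturbations. Put $M=\sum_j\pi_jw_j$ and $\Psi=M-(1-\gamma)w_k$. At $z=0$ we have $M=w_k=1$ and $\Psi=\gamma$.

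Consider one application of $\cT$, and let $\delta=h\|r\|^2/Z$. Since $\gamma\le1/4$, \eqref{eq:cancel} gives $\varepsilon_j\le\gamma\|r\|^2$. By Lemma~\ref{lem:recip},
\begin{equation}\label{eq:flatstep}
M^+-M\le-(1-\gamma)\delta,\qquad -\delta\le w_k^+-w_k\le-(1-\gamma)\delta .
\end{equation}
Thus $\cT$ increases none of $M$, $w_k$ and $\Psi$.

A perturbation $\zeta$ multiplies $w_j$ by $e^{-\zeta_j}$. It follows that $M,w_k\le e^\iota$ throughout, including along the segment of each perturbation. So a perturbation raises $\Psi$ by at most $2e^\iota\|\zeta\|_\infty$, and $\Psi\le\gamma+2e^\iota\iota$ at time $t$.

The mean $\bar z$ of the weights is preserved by $\cT$, so $|\bar z|\le\iota$. By AM--GM,
\[
M\ge K\Big(\prod_j\pi_jw_j\Big)^{1/K}=\rho e^{-\bar z}\ge\rho-\iota,\qquad Z\ge Ke^{\bar z}\ge Ke^{-\iota}.
\]
Therefore $w_k\ge M-\Psi\ge\rho-\gamma-4\iota\ge0.55\rho$. Finally, $a_k=1/(Zw_k)\le e^{1/20}/(0.55K\rho)\le2/(K\rho)$. \qed

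\subsection{Proof of Theorem~\ref{thm:flat}}

The first claim is Proposition~\ref{prop:flat} with $\zeta^{(\tau)}=0$. For the second, let $\iota=\|z^{(0)}\|_\infty$ and consider the limit, which exists by Theorem~\ref{thm:all}(b). By \eqref{eq:limit}, $w_j=p_j+\ip{u_j}{\lambda}$ for some $\lambda$, and in particular $w_k=p_k$. Multiply by $a_j$ and sum over $j$. Since $a_jw_j=1/Z$ and $r=0$, we get $K/Z=\sum_ja_jp_j$. Hence
\[
Ka_k-1=\frac{K/Z-w_k}{w_k}=\frac{\sum_ja_j(p_j-p_k)}{w_k}.
\]
By \eqref{eq:flatstep}, $\sum_t\delta^{(t)}\le e^\iota/(1-\gamma)\le1.5$. By \eqref{eq:p} and $0\le\varepsilon_j\le\gamma\|r\|^2$,
\[
|p_j-p_k|\le(e^\iota-e^{-\iota})+\gamma\sum_t\delta^{(t)}\le2.1\,\iota+1.5\,\gamma .
\]
With $w_k\ge0.55\rho$, this gives $|Ka_k-1|\le4(\gamma+\iota)/\rho$. \qed

\section{Proofs for Sharp $L$-Regime}

In this section $N=\infty$. Let $J(z)$ be the $m\times K$ Jacobian of $r$, whose columns are $a_j(u_j-r)$. Then $\nabla\ell=J^\top r$. If $\bar J$ is the average of $J$ over the segment from $z$ to $z^+$, then
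\begin{equation}\label{eq:res}
r^+=r+\bar J(z^+-z)=(I-h\bar JJ^\top)\,r .
\end{equation}
At a finite zero-loss point, $b=(a_j/s)_{j\ne k}$ belongs to $\cB$, and
\begin{equation}\label{eq:sharpness}
\nabla^2\ell=J^\top J,\qquad JJ^\top=s^2H(b).
\end{equation}

\subsection{Proofs of Proposition~\ref{prop:null} and Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Call a point $z^*$ as in the statement unstable. The derivative $\cT'(z^*)=I-h\nabla^2\ell(z^*)$ is symmetric, with all eigenvalues at most $1$. Let $E\ne\{0\}$ be the sum of its eigenspaces with eigenvalue below $-1$. For some $\epsilon>0$, it expands $E$ by a factor of at least $1+5\epsilon$, and it does not expand $E^\perp$. Choose a closed ball $\mathcal U$ around $z^*$ on which $\|\cT'-\cT'(z^*)\|\le\epsilon$. Let $W$ be the closed set of points whose entire forward orbit lies in $\mathcal U$.

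Take two points of $W$ and split their difference as $e+e_\perp\in E\oplus E^\perp$. If $\|e_\perp\|\le\|e\|$, then the difference of their images satisfies
\[
\|e^+\|\ge(1+3\epsilon)\|e\|,\qquad \|e_\perp^+\|\le(1+2\epsilon)\|e\| .
\]
So the inequality $\|e_\perp\|\le\|e\|$ persists, and $\|e\|$ grows geometrically. Since $\mathcal U$ is bounded, $e=0$. Thus $W$ meets each translate of $E$ in at most one point, and it is null by Fubini's theorem.

The map $\cT$ is real analytic. By \eqref{eq:hess}, $\det\cT'\to1$ as $z_k\to\infty$ with the other coordinates fixed. Hence $\det\cT'$ vanishes only on a null set. Off that set $\cT$ is a local diffeomorphism, so preimages of null sets under $\cT$ are null.

The interiors of countably many balls $\mathcal U$ cover all unstable points. An orbit that converges to an unstable point eventually lies in one of the corresponding sets $W$. Its starting point therefore belongs to a countable union of null sets $\cT^{-t}(W)$.
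\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Theorem~\ref{thm:all}(b), the iterates converge to a finite zero-loss point. Let $s$ and $b$ refer to that point.

(a) The linear map $Q\mapsto z$ is onto, so preimages of null sets under it are null. By Proposition~\ref{prop:null} and \eqref{eq:sharpness}, for almost every $Q^{(0)}$,
\[
2\ge hs^2\lambda_{\max}(H(b))\ge hs^2L^2\sigma^2=2s^2L^2/L_s^2 .
\]

(b) For generic gaps, the support of every shortcut spans $\R^m$. So $H$ is positive definite on the compact set $\cB$, and $L_s'<\infty$. Suppose $s>L_s'/L$. Then every eigenvalue of $I-hs^2H(b)$ is below $-1$. The matrices in \eqref{eq:res} converge to this matrix, so $\|r^{(t)}\|$ is eventually nondecreasing. As $r^{(t)}\to0$, we must have $r^{(t)}=0$ for some finite $t$.

Let $\tilde\ell$ be the loss for $L=1$. The update is $z^+=z-\beta\nabla\tilde\ell(z)$ with $\beta=hL^2$. For fixed $t$ and $z^{(0)}=0$, the number $\tilde\ell(z^{(t)})$ is a real analytic function of $\beta\in\R$. It is positive at $\beta=0$, because $\sum_ju_j\ne0$. So it has countably many zeros. A union over $t$ completes the proof.
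\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop:phases}}\label{app:exact}

Dividing the gaps by their common norm, and multiplying $h$ by its square, does not change the trajectory. So assume $\|u_j\|=1$ for $j\ne k$. The condition $L=\theta L_s$ then reads $h\min_{b\in\cB}\lambda_{\max}(H(b))=2\theta^2$.

Let $\bar u=\frac1K\sum_ju_j$ and $\Sigma=\frac1K\sum_ju_ju_j^\top$. Normalize the weights $1-\ip{u_j}{\Sigma^{-1}\bar u}$, $j\ne k$, to sum to one. The resulting vector $b$ satisfies $\sum_jb_ju_j=0$ and $b_j=(1+o(1))/K$ uniformly in $j$. Hence $v_k$ is interior for large $K$, and $\lambda_{\max}(H(b))=(1+o(1))/(mK)$. Conversely, every shortcut satisfies $\lambda_{\max}(H(b))\ge\frac1m\operatorname{tr}H(b)=\frac1m\sum_jb_j^2\ge1/(mK)$. Thus
\begin{equation}\label{eq:h}
h=2\theta^2mK\,(1+o(1)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
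Part (b) is Theorem~\ref{thm:sharp}(a), and part (c) follows from Proposition~\ref{prop:phases}, proved below.

For (a), consider the cube $\|z\|_\infty\le\epsilon$. In it, $Ka_j=1+\cO(\epsilon)$ and $\|r\|=\cO(\epsilon)+o(1)$. For any two points $z,z'$ of the cube, \eqref{eq:h} gives
\[
hJ(z')J(z)^\top=h\sum_ja_j'a_j(u_j-r')(u_j-r)^\top=2\theta^2I+\cO(\epsilon)+o(1).
\]
Since $|1-2\theta^2|<1$, we can fix $\epsilon,c>0$ such that, for large $K$, \eqref{eq:res} gives $\|r^+\|\le(1-c)\|r\|$ whenever $z$ and $z^+$ are in the cube. Also $\|z^+-z\|_\infty\le C\|r\|$ for $z$ in the cube, because $ha_j=\cO(1)$. We have $\|r^{(0)}\|\to0$. By induction on $t$, for large $K$ the orbit stays in the cube, and
\[
\sup_t\|z^{(t)}\|_\infty\le\|z^{(0)}\|_\infty+C\|r^{(0)}\|/c\to0 .
\]
Therefore $Ka_k^{(t)}\to1$ uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phases}]
Let $K_\pm$ be the number of gaps equal to $\pm1$. The hypotheses give $K_+\ne K_-$ and $K_+/K_-\to1$. By symmetry, the features in each group share one weight, $z_+$ or $z_-$. We have $s=S_++S_-$, $r=S_+-S_-=s\tanh\xi$, and $2\xi=z_+-z_-+\log(K_+/K_-)$. By Lemma~\ref{lem:grad}, one step changes $z_+$, $z_-$ and $z_k$ by
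\begin{equation}\label{eq:three}
-\frac h{K_+}S_+(1-r)\,r,\qquad \frac h{K_-}S_-(1+r)\,r,\qquad ha_kr^2,
\end{equation}
respectively. Since $S_+(1-r)+S_-(1+r)=s-r^2$, we obtain
\[
\xi^+=(1-\vartheta)\,\xi,\qquad \vartheta=\beta s^2\,\frac{\tanh\xi}{\xi}\,(1-s\tanh^2\xi),
\]
where $\beta$ lies between $h/(2K_+)$ and $h/(2K_-)$. By \eqref{eq:h}, $\beta=2\theta^2+o(1)$ uniformly. For large $K$ we thus have $\beta\le3$ and $2K\le h\le3K$.

Suppose that $a_k\le K^{-1/2}$ and $|\xi|\le2/3$. Then $\vartheta=2\theta^2\psi(\xi)+o(1)$, where $\psi(\xi)=(1-\tanh^2\xi)\tanh(\xi)/\xi$. This function decreases in $|\xi|$, with $\psi(0)=1$ and $\psi(2/3)>0.57$. So $\vartheta\ge1.1$ for large $K$, and $\xi$ changes sign. With $y=\tanh|\xi|\le|\xi|$, we also have $|\xi^+|\le3y(1-y^2)-y+o(1)\le0.63+o(1)$. Therefore
\begin{equation}\label{eq:band}
|\xi|/10\le|\xi^+|\le2/3,\qquad\text{and}\qquad|\xi^+|\ge\theta^2|\xi|\ \text{ if }|\xi|\le\epsilon .
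\end{equation}
The last inequality holds for all small enough $\epsilon>0$, because $2\theta^2-1>\theta^2$. Fix such an $\epsilon$ with $\epsilon^2/(1-\theta^{-4})\le1/6$.

\emph{Phase I.} Initially $1/(2K)\le|\xi|=o(1)$. Let $t_1$ be the first time with $|\xi|>\epsilon$. The weights sum to zero, so $Z\ge K$. Lemma~\ref{lem:recip} then gives $w_k^+\ge w_k-3\xi^2$. We claim that $w_k\ge1/2$, and hence $a_k\le2/K$, for all $t\le t_1$. If this holds before time $t$, then \eqref{eq:band} applies before time $t$, and
\[
w_k^{(t)}\ge1-3\sum_{\tau<t}(\xi^{(\tau)})^2\ge1-\frac{3\epsilon^2}{1-\theta^{-4}}\ge\frac12 .
\]
The claim follows by induction. The geometric growth of $|\xi|$ gives $t_1=\cO(\log K)$.

\emph{Phase II.} Let $t_2>t_1$ be the first time with $a_k>K^{-1/2}$. By \eqref{eq:band}, $\epsilon/10\le|\xi|\le2/3$ for $t_1\le t\le t_2$. At these times $|z_+-z_-|\le2$. Also $K_+z_++K_-z_-=-z_k\le0$, so $z_\pm\le2$. Thus
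\[
a_k\ge\frac{e^{z_k}}{e^{z_k}+e^2K}\ge\frac cK .
\]
Before time $t_2$ we have $r^2\ge c$, so $z_k$ gains at least a constant per step by \eqref{eq:three}. Once $z_k\ge\log K$, the display gives $a_k>K^{-1/2}$. Hence $t_2=\cO(\log K)$.

If $s>K^{-1/8}$ at time $t_2$, then the next step increases $z_k$ by
\[
ha_ks^2\tanh^2\xi\ge cK\cdot K^{-1/2}\cdot K^{-1/4}=cK^{1/4}.
\]
It changes $z_\pm$ by $\cO(1)$ and $\xi$ by at most $3$. So in either case there is $t_3\in\{t_2,t_2+1\}$ at which $s\le K^{-1/8}$ and $|\xi|\le4$.

\emph{Phase III.} While $s\le1/2$ we have $0<\vartheta\le3/4$, so $\xi$ keeps its sign and shrinks. By \eqref{eq:three}, $z_+$ and $z_-$ move in opposite directions. Each therefore moves by at most $2|\xi^+-\xi|$ in a step, and by at most $8$ in total after time $t_3$. Since $z_k$ does not decrease, the ratio $s/a_k$ never exceeds $e^8$ times its value at $t_3$. For large $K$, induction gives $s\le2e^8K^{-1/8}\le1/2$ for all $t\ge t_3$.
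\end{proof}

\subsection{Proof of Proposition~\ref{prop:plateau}}\label{app:plateau}

Uniqueness of the minimizer implies $r^{(0)}\ne0$. The numbers $\ip{u_j}{r^{(0)}}$ have sum $K\|r^{(0)}\|^2>0$ and $\pi$-average zero. So one of them is negative, and $i\ne k$.

The first step gives $z_j^{(1)}=-\frac hK\ip{u_j-r^{(0)}}{r^{(0)}}$. Hence $\min_{j\ne i}(z_i^{(1)}-z_j^{(1)})=2c\gamma$, where $c>0$ does not depend on $\eta$ or $L$. While this lead is at least $c\gamma$, we have $1-a_i\le Ke^{-c\gamma}$. By Lemma~\ref{lem:grad}, a weight $z_j$ with $j\ne i$ moves by at most $\gamma a_j$. By conservation of the sum, $z_i$ moves by at most $\gamma(1-a_i)$. So the lead shrinks by at most $2\gamma Ke^{-c\gamma}$ per step, and it stays at least $c\gamma$ for $1\le t\le ce^{c\gamma}/(2K)$. \qed

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

We write $G_j^N$ and $\ell^N$ to show the prompt length. The vector $r=\sum_ja_ju_j$ keeps its meaning.

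\begin{lemma}\label{lem:finite}
Uniformly in $z$, we have $G_j^N=G_j^\infty+\cO(1/N)$ and $\ell^N=\ell^\infty+\cO(1/N)$. For each $\alpha<1$ there is $c>0$ such that, for all large $N$ and all $z$ with $a_k\le\alpha$,
\[
|G_k^N|\ge c\,(\|r\|^2+1/N).
\]
\end{lemma}

\begin{proof}
Under the unconditioned multinomial law,
\[
\E\nu=\mathbf 1,\qquad \operatorname{Cov}(\nu)=\frac KN\Big(I-\frac1K\mathbf 1\mathbf 1^\top\Big),\qquad \E\|\nu-\mathbf 1\|^4=\cO(N^{-2}).
\]
The event $\mathcal E=\{\|\nu-\mathbf 1\|_\infty\le1/2\}$ implies that all features appear. By Hoeffding's inequality, its complement has probability exponentially small in $N$. All integrands below are $\cO(N)$ uniformly in $z$. So restricting to $\mathcal E$, or changing between the conditioned and unconditioned laws, produces errors of at most $\cO(N^{-2})$.

The vector $R$ and the integrands of $G_j^N$ and $\ell^N$ are smooth functions of $(a,\nu)$ on the product of the closed simplex and $[1/2,3/2]^K$, which is compact. Expand them at $\nu=\mathbf 1$. The linear terms have mean zero, and the remainders are uniformly $\cO(\|\nu-\mathbf 1\|^2)$. This proves the first claim.

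The expansion of $R$ is $R=r+\Lambda+\cO(\|\nu-\mathbf 1\|^2)$, with $\Lambda=\sum_j(\nu_j-1)a_j(u_j-r)$. Since $\sum_ja_j(u_j-r)=0$, we have $\E\|\Lambda\|^2=\frac KN\sum_ja_j^2\|u_j-r\|^2$. On $\mathcal E$ we have $A_k/a_k\ge1/3$ and $\|R\|^2\ge\frac12\|r+\Lambda\|^2-C\|\nu-\mathbf 1\|^4$. Hence
\[
|G_k^N|\ge\frac16\Big(\|r\|^2+\frac KN\sum_ja_j^2\|u_j-r\|^2\Big)-\cO(N^{-2})\ge\frac{\|r\|^2}{12}+\frac{F(a)}{6N}-\cO(N^{-2}),
\]
where $F(a)=\|r\|^2+\sum_ja_j^2\|u_j-r\|^2$. If $F(a)=0$, then $a_ju_j=0$ for all $j$, and so $a_k=1$. By compactness, $F$ has a positive minimum on the part of the closed simplex where $a_k\le\alpha$.
\end{proof}

\textbf{Upper bound for every $L$.}
By Lemma~\ref{lem:finite}, $\sum_j\pi_jG_j^N=-\|r\|^2+\cO(1/N)$ and $|G_j^N|\le D\|r\|+\cO(1/N)$. For large $N$ and $t<T_N(\alpha)$, Lemmas~\ref{lem:recip} and~\ref{lem:finite} give
\[
\sum_j\pi_j(G_j^N+\varepsilon_j)\le C\,(\|r\|^2+1/N)\le C_0|G_k^N|,
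\]
with $C_0$ independent of $N$. By Proposition~\ref{prop:conf}, the sum of $|G_k^N|$ over $t<T_N(\alpha)$ is bounded independently of $N$. Each term is at least $c/N$, so $T_N(\alpha)=\cO(N)$.

\textbf{Lower bound in the flat regime.}
By Lemma~\ref{lem:finite}, the finite-prompt update has the form
\begin{equation}\label{eq:perturbed}
z^+=\cT(z)+\zeta,\qquad\|\zeta\|_\infty\le C/N .
\end{equation}
Under the hypotheses of (b), Proposition~\ref{prop:flat} applies for all $t\le\rho N/(40C)$. At these times $\Attn_k^{(t)}\le2/(K\rho)<\alpha$. This proves (b).

\textbf{Bounds independent of $N$.}
By \eqref{eq:perturbed} and the continuity of $\cT$, the iterate at any fixed time converges, as $N\to\infty$, to the corresponding iterate for $N=\infty$. By Theorem~\ref{thm:all}, the latter trajectory has loss below $\epsilon$ at some finite time. Under the hypotheses of (c), Theorem~\ref{thm:sharp} shows that it has $\Attn_k>\alpha$ at some finite time. Both strict inequalities hold at the same times for all large $N$. This proves (c) and completes (a).

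\textbf{Nearly orthonormal features.}
Let $\Gamma$ be the Gram matrix, and let $q=(v_j^\top Qv_i)_{j,i}$ be the matrix of all attention weights. The chain rule gives $q^+=q-\eta\,\Gamma(\nabla_q\mathcal L)\Gamma$. The entries of $\nabla_q\mathcal L$ are at most $D^2/K$ in absolute value. So for $\|\Gamma-I\|\le\mu\le1$, the $k$-th column of $q$ satisfies \eqref{eq:perturbed} with $\|\zeta\|_\infty\le C(1/N+\mu)$. The two preceding arguments apply with $1/N+\mu$ in place of $1/N$. \qed

\end{document}
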